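# The weakest qualification for approximate efficiency at noncritical tolerances in semi-infinite multiobjective fractional programming

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider the minimization of several ratios of convex to concave functions on $\mathbb R^n$ under arbitrarily many convex inequalities. All functions are finite, and on the feasible set the numerators are nonnegative and the denominators positive. Moustaid and Dali obtained a necessary condition for $\epsilon$-efficiency under a closedness qualification, and a different sufficient condition. We prove that their necessary condition characterizes $\epsilon$-efficiency under a new qualification, which involves only the constraints and the denominators. This holds for all tolerances that do not exceed the objective values and lie outside a closed null set of critical tolerances. No weaker hypothesis independent of the numerators has this property. We also show that the qualification holds for every choice of constraint functions describing the feasible set exactly when the denominators are unbounded along certain feasible rays. This covers all bounded feasible sets and, for any feasible set, almost all affine perturbations that keep the denominators positive.

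**Keywords:** semi-infinite fractional programming; approximate efficient solution; approximate subdifferential; weakest constraint qualification; recession direction

## 1. Introduction

In semi-infinite multiobjective fractional programming, several ratios are minimized simultaneously, and finitely many variables are subject to a possibly infinite family of inequalities. Optimality and duality for such problems are studied, for example, by Chuong (2016) and by Sun, Feng and Teo (2022).

Since computed points are rarely exactly efficient, one also needs multiplier rules for the $\epsilon$-efficient points of Loridan (1984). Scalar rules based on approximate subdifferentials go back to Strodiot, Nguyen and Heukemes (1983). Kim, Kim and Lee (2011) treat multiobjective fractional problems with finitely many constraints. Shitkovskaya and Kim (2018) treat semi-infinite multiobjective problems under the Farkas–Minkowski qualification. For the problem studied here, Moustaid and Dali (2024, Theorem 3.1) prove that a multiplier system is necessary under a closedness qualification condition (CQC), and that a strict version of the system is sufficient.

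Qualifications can be avoided by sequential rules, whose multiplier relations hold only in the limit (Jeyakumar, Lee and Dinh, 2003; Moustaid et al., 2022). For scalar convex programs, the conditions that rule out a duality gap are well understood. Jeyakumar and Li (2009) characterize stable zero duality gaps, and Dinh et al. (2021) give objective-dependent criteria for infinite systems. Ernst and Volle (2013) characterize the feasible sets on which ordinary convex programs never have a gap, extending the Clark–Duffin theorem (Duffin, 1978). These characterizations concern the case of a constant denominator.

In this paper we determine what is needed for general concave denominators. Let $\mathcal K$ be the characteristic cone of the constraints, and let $g_1,\dots,g_m$ be the denominators. We introduce the condition
$$\operatorname{cl}\mathcal K+\operatorname{epi}(-g_i)^*\subset\mathcal K,\qquad i=1,\dots,m,\tag{DQC}$$
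which is strictly weaker than closedness of $\mathcal K$. Under the convexity and sign assumptions of Moustaid and Dali, we prove three results.

1. Under (DQC), their multiplier system is both necessary and sufficient for $\epsilon$-efficiency at every noncritical tolerance. Each line parallel to $(1,\dots,1)$ contains exactly one critical vector (Theorem 3.1).
2. If (DQC) fails, there are affine numerators for which the system fails to be necessary on a whole box of noncritical tolerances (Theorem 3.2).
3. (DQC) holds for every description of the feasible set by convex inequalities if and only if the denominators are unbounded along an explicit family of rays. The growth may be arbitrarily slow (Theorem 3.3).

Critical tolerances must be excluded from the first result (Remark 3.3). For them we obtain characterizations through larger tolerances, with extra hypotheses in the Pareto case (Corollary 3.2).

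We use the parametric reduction of Dinkelbach (1967). We also use an idea from the theory of limiting Lagrangians: a suitable small linear perturbation closes a duality gap (Duffin, 1973; Borwein, 1980; Karney and Morley, 1986). Here nothing has to be perturbed, because the unused part of the tolerance, multiplied by a denominator, supplies the required term. For one affine coercive denominator this effect is already suggested by the transformation of Charnes and Cooper (1962), which makes the feasible set bounded.

Section 2 collects the tools from convex analysis. Section 3 contains the main results and examples. Section 4 treats cone constraints.

## 2. Preliminaries

We write $e=(1,\dots,1)\in\mathbb R^m$ and $\Delta=\{\rho\in\mathbb R^m_+:\sum_i\rho_i=1\}$. Vectors are ordered componentwise. The cone $\mathbb R^{(T)}_+$ consists of the nonnegative families $(\lambda_t)_{t\in T}$ with finite support. The symbols cl, ri, co and rec denote closure, relative interior, convex hull and recession cone. The symbol cocone denotes the generated convex cone, origin included.

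The indicator function of a set $B$ is $\delta_B$, and $\psi^*$ is the conjugate of $\psi$. For $\alpha\ge0$,
$$\partial_\alpha\psi(\bar x)=\{u:\ \psi(x)\ge\psi(\bar x)+\langle u,x-\bar x\rangle-\alpha\ \text{ for all }x\},\qquad N_\alpha(B,\bar x)=\partial_\alpha\delta_B(\bar x).$$

We identify $(u,s)\in\mathbb R^{n+1}$ with the affine function $x\mapsto s-\langle u,x\rangle$, and real numbers with constant functions. The space of affine functions is denoted by $\mathrm{Aff}$. Then
$$\operatorname{epi}\psi^*=\{\ell\in\mathrm{Aff}:\ \ell+\psi\ge0\text{ on }\mathbb R^n\}.$$

Let $C\subset\mathbb R^n$ be closed and convex, and let $h_t:\mathbb R^n\to\mathbb R$, $t\in T$, be convex, with $T$ arbitrary. We assume that
$$\mathcal F=\{x\in C:\ h_t(x)\le0,\ t\in T\}$$
is nonempty, and put
$$\mathcal P=\operatorname{epi}\delta_{\mathcal F}^*,\qquad \mathcal K=\operatorname{cocone}\Big(\bigcup_{t\in T}\operatorname{epi}h_t^*\Big)+\operatorname{epi}\delta_C^*,\qquad D(\mathcal F)=\operatorname{rec}\mathcal F\setminus(-\operatorname{rec}\mathcal F).$$
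Thus $\mathcal P$ is the closed convex cone of affine functions that are nonnegative on $\mathcal F$. Both $\mathcal P$ and $\mathcal K$ contain the nonnegative constants.

We use three finite-dimensional facts from Rockafellar (1970, Theorems 6.3 and 6.4, Corollary 11.6.2).

- **(R1)** Convex sets with the same closure have the same relative interior.
- **(R2)** A point $z$ of a convex set $B$ lies in $\operatorname{ri}B$ if and only if, for each $v\in B$, there is $s>0$ with $z+s(z-v)\in B$.
- **(R3)** A point $z$ of a convex cone $B$ lies in $\operatorname{ri}B$ if and only if every linear functional that is nonnegative and not identically zero on $B$ is positive at $z$.

The next three lemmas are standard. We include the short proofs of the forms we need.

**Lemma 2.1** *Let $B\subset\mathbb R^n$ be nonempty, closed and convex. Let $\psi_1,\dots,\psi_k:\mathbb R^n\to\mathbb R$ be convex and $c_1,\dots,c_k\ge0$. If $\sum_jc_j\psi_j\ge0$ on $B$, then there are affine functions $a_j$, with $a_j\le\psi_j$ on $\mathbb R^n$, such that $\sum_jc_ja_j\ge0$ on $B$.*

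**Proof** If $c_j=0$, any affine minorant of $\psi_j$ will do. So we may assume that every $c_j$ equals $1$. We have $(\delta_B+\sum_j\psi_j)^*(0)\le0$. By the exact formula for the conjugate of a sum (Rockafellar, 1970, Theorem 16.4), there are $u_0,\dots,u_k$ with sum zero and $\delta_B^*(u_0)+\sum_{j\ge1}\psi_j^*(u_j)\le0$. Take $a_j=\langle u_j,\cdot\rangle-\psi_j^*(u_j)$. ■

**Lemma 2.2** (Fan, Glicksberg and Hoffman, 1957) *Let $B\subset\mathbb R^n$ be nonempty and convex, and let $\psi_1,\dots,\psi_m:\mathbb R^n\to\mathbb R$ be convex. If no $x\in B$ satisfies $\psi_i(x)<0$ for all $i$, then $\sum_i\rho_i\psi_i\ge0$ on $B$ for some $\rho\in\Delta$.*

**Lemma 2.3**

*i) An affine function $\ell$ lies in $\mathcal K$ if and only if $\ell+\sum_t\lambda_th_t\ge0$ on $C$ for some $\lambda\in\mathbb R_+^{(T)}$.*

*ii) $\operatorname{cl}\mathcal K=\mathcal P$, and hence $\operatorname{ri}\mathcal P\subset\mathcal K$.*

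*iii) A function $\ell\in\mathcal P$ lies in $\operatorname{ri}\mathcal P$ if and only if $\ell>0$ on $\mathcal F$ and $\langle\nabla\ell,d\rangle>0$ for every $d\in D(\mathcal F)$.*

**Proof** i) Necessity follows from the definition of $\mathcal K$. Conversely, Lemma 2.1 gives affine $a_t\le h_t$ with $\ell+\sum_t\lambda_ta_t\ge0$ on $C$. Then $\ell=\sum_t\lambda_t(-a_t)+(\ell+\sum_t\lambda_ta_t)\in\mathcal K$.

ii) Every linear functional on $\mathrm{Aff}$ has the form $\omega(\ell)=\tau\ell(0)+\langle\nabla\ell,z\rangle$, where $\tau=\omega(1)$. If $\tau>0$, it is a positive multiple of evaluation at $z/\tau$.

By i), $\mathcal K\subset\mathcal P$. Suppose $\ell_0\in\mathcal P\setminus\operatorname{cl}\mathcal K$. Some $\omega$ is nonnegative on $\mathcal K$ and negative at $\ell_0$, and $\tau\ge0$ because $1\in\mathcal K$. After adding a small positive multiple of evaluation at a point of $\mathcal F$, we may assume $\tau>0$. So there is $y$ with $\ell_0(y)<0$ and $\ell(y)\ge0$ for all $\ell\in\mathcal K$. The cone $\mathcal K$ contains all affine functions nonnegative on $C$ and the negatives of all affine minorants of each $h_t$. Hence $y\in\mathcal F$, which contradicts $\ell_0\in\mathcal P$. The last assertion follows from (R1).

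iii) We have $\mathcal F=\{x:\ell(x)\ge0\text{ for all }\ell\in\mathcal P\}$. Therefore the functionals nonnegative on $\mathcal P$ are the positive multiples of evaluations at points of $\mathcal F$, and the maps $\ell\mapsto\langle\nabla\ell,d\rangle$ with $d\in\operatorname{rec}\mathcal F$. The former do not vanish at $1\in\mathcal P$. The latter vanish identically on $\mathcal P$ exactly when $-d\in\operatorname{rec}\mathcal F$. Now apply (R3). ■

The last lemma provides two descriptions of $\mathcal F$ that have very few multipliers.

**Lemma 2.4** *Every nonempty closed convex set $\mathcal F$ can be written as $\{x\in\mathbb R^n:h_t(x)\le0,\ t\in T\}$, where*
$$\limsup_{s\to+\infty}h_t(y+sd)\le0\qquad\text{for all }t\in T,\ y\in\mathbb R^n,\ d\in D(\mathcal F).$$
*The family can be chosen to consist of countably many affine functions, or of one convex $C^\infty$ function.*

**Proof** Take a sequence $(\ell_k)$ dense in $\operatorname{ri}\mathcal P$. It is dense in $\mathcal P$, so $\mathcal F=\{x:\ell_k(x)\ge0\text{ for all }k\}$. By Lemma 2.3 iii), $\ell_k(y+sd)$ increases to $+\infty$ with $s$ when $d\in D(\mathcal F)$. The functions $-\ell_k$ form the first family.

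Now rescale the $\ell_k$ so that $|\ell_k(0)|+\|\nabla\ell_k\|\le2^{-k}$. Let $\chi(s)=0$ for $s\le0$ and $\chi(s)=\int_0^s\exp(-1/\sigma)\,d\sigma$ for $s>0$. This function is convex, nondecreasing and $C^\infty$. It satisfies $0\le\chi(s)\le|s|$, and each of its derivatives of positive order is bounded. Hence the series $h=\sum_k\chi(-\ell_k)$ and all its termwise derivatives converge locally uniformly. The function $h$ is convex, $C^\infty$ and nonnegative, and it vanishes exactly on $\mathcal F$. Each term of $h(y+sd)$ decreases to zero as $s\to+\infty$, so $h(y+sd)\to0$ by dominated convergence. ■

## 3. Approximate necessary and sufficient optimality conditions

We study the problem
$$(P)\qquad\inf_{x\in\mathcal F}\ r(x),\qquad r(x)=\Big(\frac{f_1(x)}{g_1(x)},\dots,\frac{f_m(x)}{g_m(x)}\Big),$$
where $f_i,-g_i:\mathbb R^n\to\mathbb R$ are convex, with $f_i\ge0$ and $g_i>0$ on $\mathcal F$.

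Fix $\bar x\in\mathcal F$. Given $\epsilon\in\mathbb R^m$, we always write $\nu=r(\bar x)-\epsilon$. We call $\epsilon$ *admissible* if $\epsilon\ge0$ and $\nu\ge0$. These are the tolerances considered by Moustaid and Dali (2024).

**Definition 3.1** *The point $\bar x$ is $\epsilon$-efficient if no $x\in\mathcal F$ satisfies $r(x)\le\nu$ and $r(x)\ne\nu$. It is weakly $\epsilon$-efficient if no $x\in\mathcal F$ satisfies $r_i(x)<\nu_i$ for all $i$. The vector $\epsilon$ is critical if $\Theta(\epsilon)=0$, where*
$$\Theta(\epsilon)=\inf_{x\in\mathcal F}\ \max_{1\le i\le m}\big(r_i(x)-r_i(\bar x)+\epsilon_i\big).$$

If some $\nu_i$ is negative, then $\bar x$ is trivially $\epsilon$-efficient, so the requirement $\nu\ge0$ excludes only a trivial case.

**Lemma 3.1**

*i) The point $\bar x$ is weakly $\epsilon$-efficient if and only if $\Theta(\epsilon)\ge0$. For noncritical $\epsilon$, it is $\epsilon$-efficient if and only if $\Theta(\epsilon)>0$.*

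*ii) The critical vectors form a closed set that meets each line parallel to $e$ exactly once. This set has Lebesgue measure zero.*

**Proof** The first assertion restates the definition. If $\Theta(\epsilon)>0$, no feasible $x$ satisfies $r(x)\le\nu$, so $\bar x$ is $\epsilon$-efficient. Since $\epsilon$-efficiency implies weak $\epsilon$-efficiency, i) follows.

The function $\Theta$ is finite because $r\ge0$ on $\mathcal F$. It is Lipschitz and satisfies $\Theta(\epsilon+se)=\Theta(\epsilon)+s$. Together with Fubini's theorem, this gives ii). ■

The multiplier system of Moustaid and Dali, which we denote by $(S_\epsilon)$, asks for $\rho_i,\alpha_i,\beta_i,\theta,\eta\ge0$ and $\lambda\in\mathbb R_+^{(T)}$ such that
$$\sum_{i=1}^m\rho_i=1,\tag{1}$$
$$0\in\sum_{i=1}^m\rho_i\partial_{\alpha_i}f_i(\bar x)+\sum_{i=1}^m\rho_i\nu_i\partial_{\beta_i}(-g_i)(\bar x)+\partial_\theta\Big(\sum_{t\in T}\lambda_th_t\Big)(\bar x)+N_\eta(C,\bar x),\tag{2}$$
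$$\sum_{i=1}^m\rho_i\alpha_i+\sum_{i=1}^m\rho_i\nu_i\beta_i+\theta+\eta-\sum_{t\in T}\lambda_th_t(\bar x)=\sum_{i=1}^m\rho_i\epsilon_ig_i(\bar x).\tag{3}$$
Their sufficient condition is the strict system $(S_\epsilon^<)$, in which the equality in (3) is replaced by $<$. Put
$$\mathcal A_i=\operatorname{epi}(-g_i)^*=\{b\in\mathrm{Aff}:\ b\ge g_i\text{ on }\mathbb R^n\},\qquad \mathcal M(\epsilon)=\operatorname{co}\Big(\bigcup_{i=1}^m(\operatorname{epi}f_i^*+\nu_i\mathcal A_i)\Big)+\mathcal K.$$

**Definition 3.2** *Condition (CQC) of Moustaid and Dali holds at $\epsilon$ if $\mathcal M(\epsilon)$ is closed. The denominator qualification condition (DQC) holds if $\mathcal P+\mathcal A_i\subset\mathcal K$ for $i=1,\dots,m$.*

**Remark 3.1** Since $g_i>0$ on $\mathcal F$, we have $\mathcal A_i\subset\mathcal P$. Hence (DQC) holds whenever $\mathcal K$ is closed. Closedness of $\mathcal K$ is the Farkas–Minkowski qualification, and it coincides with (CQC) when all numerators are zero. If all $g_i\equiv1$, then (DQC) says that no linear objective has a Lagrangian duality gap. This is the type of condition studied by Jeyakumar and Li (2009).

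We first rewrite the two systems in terms of affine functions.

**Proposition 3.1** *Let $\epsilon$ be admissible and $\kappa\ge0$. The following statements are equivalent.*

*a) There are multipliers satisfying (1) and (2) for which the right side of (3) exceeds the left side by exactly $\kappa$.*

*b) There are $\rho\in\Delta$ and $\lambda\in\mathbb R_+^{(T)}$ such that*
$$L:=\sum_i\rho_i(f_i-\nu_ig_i)+\sum_t\lambda_th_t\ge\kappa\quad\text{on }C.$$

*c) There are $\rho\in\Delta$, affine functions $p_i\le f_i$ and $b_i\in\mathcal A_i$ such that $\sum_i\rho_i(p_i-\nu_ib_i)-\kappa\in\mathcal K$.*

*d) $-\kappa\in\mathcal M(\epsilon)$.*

*Moreover, solvability of $(S_\epsilon)$ implies $\Theta(\epsilon)\ge0$, and solvability of $(S^<_\epsilon)$ implies that no $x\in\mathcal F$ satisfies $r(x)\le\nu$.*

**Proof** a) ⇒ b). Add the subgradient inequalities behind (2), with the weights shown there. For $x\in C$ this gives
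$$L(x)\ge L(\bar x)-\sum_i\rho_i\alpha_i-\sum_i\rho_i\nu_i\beta_i-\theta-\eta.$$
The right side equals $\kappa$, because $f_i(\bar x)-\nu_ig_i(\bar x)=\epsilon_ig_i(\bar x)$.

b) ⇒ c). Apply Lemma 2.1 on $C$ to the functions $f_i$, $-g_i$ and $\sum_t\lambda_th_t-\kappa$, with coefficients $\rho_i$, $\rho_i\nu_i$ and $1$. Then use Lemma 2.3 i).

c) ⇒ a). By the definition of $\mathcal K$, there are $\lambda$ and an affine $w\le\sum_t\lambda_th_t$ such that
$$a:=\sum_i\rho_i(p_i-\nu_ib_i)-\kappa+w\ge0\quad\text{on }C.$$
Define the nonnegative numbers
$$\alpha_i=(f_i-p_i)(\bar x),\quad\beta_i=(b_i-g_i)(\bar x),\quad\theta=\sum_t\lambda_th_t(\bar x)-w(\bar x),\quad\eta=a(\bar x).$$
Then
$$\nabla p_i\in\partial_{\alpha_i}f_i(\bar x),\quad-\nabla b_i\in\partial_{\beta_i}(-g_i)(\bar x),\quad\nabla w\in\partial_\theta\Big(\sum_t\lambda_th_t\Big)(\bar x),\quad-\nabla a\in N_\eta(C,\bar x).$$
Differentiating the definition of $a$ gives (2). Evaluating it at $\bar x$ shows that the left side of (3) equals $\sum_i\rho_i\epsilon_ig_i(\bar x)-\kappa$.

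c) ⇔ d). The set $\operatorname{epi}f_i^*$ consists of the negatives of the affine minorants of $f_i$. So the convex hull in $\mathcal M(\epsilon)$ consists of the functions $-\sum_i\rho_i(p_i-\nu_ib_i)$.

Finally, b) gives $\sum_i\rho_ig_i(x)(r_i(x)-\nu_i)\ge\kappa$ on $\mathcal F$. This proves the last two assertions. ■

**Theorem 3.1** *Let $\bar x\in\mathcal F$, and let $\epsilon$ be admissible and noncritical. Suppose that (DQC) holds, or that (CQC) holds at $\epsilon$.*

*i) The point $\bar x$ is $\epsilon$-efficient for $(P)$ if and only if $(S_\epsilon)$ is solvable.*

*ii) If $\inf_{\mathcal F}g_i>0$ for all $i$, then $\bar x$ is $\epsilon$-efficient for $(P)$ if and only if $(S_\epsilon^<)$ is solvable.*

**Proof** Sufficiency in both parts follows from Proposition 3.1 and Lemma 3.1.

Let $\bar x$ be $\epsilon$-efficient, so that $\delta:=\Theta(\epsilon)>0$. The convex functions $\psi_i=f_i-(\nu_i+\delta)g_i$ are not all negative at any point of $\mathcal F$. By Lemma 2.2, $\sum_i\rho_i\psi_i\ge0$ on $\mathcal F$ for some $\rho\in\Delta$. Lemma 2.1 then gives affine $p_i\le f_i$ and $b_i\in\mathcal A_i$ with
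$$\ell:=\sum_i\rho_i\big(p_i-(\nu_i+\delta)b_i\big)\in\mathcal P.$$
Put $u=\sum_i\rho_i(p_i-\nu_ib_i)$, $\gamma=\min_i\inf_{\mathcal F}g_i\ge0$ and $\kappa=\delta\gamma/2$. Then
$$u-\kappa=\ell+\frac\delta2\sum_i\rho_i(b_i-\gamma)+\frac\delta2\sum_i\rho_ib_i,\tag{4}$$
and every summand on the right lies in $\mathcal P$.

Suppose that (DQC) holds, and choose $j$ with $\rho_j>0$. By (4),
$$u-\kappa\in\frac{\delta\rho_j}{2}(\mathcal P+b_j)\subset\mathcal K,$$
so $-\kappa\in\mathcal M(\epsilon)$.

Suppose instead that (CQC) holds. By (4) and Lemma 2.3 ii), $u-\kappa\in\operatorname{cl}\mathcal K$. Hence $-\kappa=-u+(u-\kappa)\in\operatorname{cl}\mathcal M(\epsilon)=\mathcal M(\epsilon)$.

In both cases $0\in\mathcal M(\epsilon)$ as well, because $\kappa\in\mathcal K$. By Proposition 3.1, $(S_\epsilon)$ is solvable. If $\gamma>0$, then $\kappa>0$, so $(S_\epsilon^<)$ is solvable too. ■

The next theorem shows that (DQC) is the weakest hypothesis, independent of the numerators, under which part i) holds. Allowing a larger null set of exceptional tolerances would not weaken it.

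**Theorem 3.2** *Fix $C$, $(h_t)_{t\in T}$, $g_1,\dots,g_m$ and $\bar x\in\mathcal F$, and suppose that (DQC) fails. Then there are an affine function $f$, positive on $\mathcal F$, and a number $c>0$ with the following property. For $f_1=\dots=f_m=f$, every $\epsilon\in r(\bar x)-[0,c]^m$ is admissible and noncritical, $\bar x$ is $\epsilon$-efficient, and $(S_\epsilon)$ has no solution.*

**Proof** Choose $j$, $\ell_0\in\mathcal P$ and $b\in\mathcal A_j$ with $u:=\ell_0+b\notin\mathcal K$.

*Step 1: a face of $\mathcal P$ in which $\mathcal K$ is not dense.* Consider the convex cones
$$\Phi=\{v\in\mathcal P:\ v\le\tau u\text{ on }\mathcal F\text{ for some }\tau>0\},\qquad\Phi_0=\operatorname{cl}(\mathcal K\cap\Phi).$$
We have $u,b\in\Phi$. Moreover, for affine $v$,
$$0\le v\le v'\text{ on }\mathcal F\ \text{ and }\ v'\in\Phi\quad\Longrightarrow\quad v\in\Phi.\tag{5}$$
If $v\in\Phi$ and $v\le\tau u$ on $\mathcal F$, then $u+\tau^{-1}(u-v)\in\Phi$. So $u\in\operatorname{ri}\Phi$ by (R2).

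If $\Phi\subset\Phi_0$, then $\Phi$ and $\mathcal K\cap\Phi$ would have the same closure, and (R1) would give $u\in\mathcal K$. Hence we can fix
$$\ell\in\Phi\setminus\Phi_0.$$

*Step 2: the numerators.* For integers $k\ge1$, put
$$f^k=k\ell+b\in\Phi,\qquad c=\min\Big\{\frac12,\ \min_i\frac{b(\bar x)}{g_i(\bar x)}\Big\}.$$
On $\mathcal F$ we have $f^k\ge b\ge g_j>0$. In particular $c>0$.

Take all numerators equal to $f^k$, and let $\nu\in[0,c]^m$. Since $r_i(\bar x)\ge c$, the tolerance $\epsilon=r(\bar x)-\nu$ is admissible. Since $r_j\ge1$ on $\mathcal F$, we have $\Theta(\epsilon)\ge1/2$. So $\epsilon$ is noncritical and $\bar x$ is $\epsilon$-efficient. It remains to find $k$ such that $(S_\epsilon)$ is unsolvable for all $\nu\in[0,c]^m$.

*Step 3: a limit argument.* Suppose that for every $k$ the system is solvable for some $\nu^k\in[0,c]^m$. An affine minorant of $f^k$ differs from $f^k$ by a nonnegative constant. So Proposition 3.1 c) gives $\rho^k\in\Delta$ and $b_i^k\in\mathcal A_i$ with
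$$f^k-q_k\in\mathcal K,\qquad q_k:=\sum_i\rho_i^k\nu_i^kb_i^k.$$
These functions satisfy
$$0\le q_k\le f^k\ \text{ on }\mathcal F,\qquad q_k\ge-\max_i|g_i|\ \text{ on }\mathbb R^n.\tag{6}$$
By (5), $f^k-q_k\in\mathcal K\cap\Phi$.

Let $\Gamma$ be an upper bound of $\max_i|g_i|$ on the closed unit ball around $\bar x$. From (6),
$$0\le q_k(\bar x)\le k\ell(\bar x)+b(\bar x),\qquad\|\nabla q_k\|\le q_k(\bar x)+\Gamma.$$
Thus $(q_k/k)$ is bounded in $\mathrm{Aff}$, and a subsequence converges. By the second part of (6), its limit is an affine function that is nonnegative on $\mathbb R^n$. The limit is therefore a constant $\kappa\ge0$. Passing to the limit in $(f^k-q_k)/k$ gives $\ell-\kappa\in\Phi_0$.

Since $\Phi_0\subset\mathcal P$, we have $0\le\kappa\le\ell$ on $\mathcal F$. By (5), $\kappa\in\Phi$, and so $\kappa\in\mathcal K\cap\Phi$. Hence $\ell=(\ell-\kappa)+\kappa\in\Phi_0$, contradicting the choice of $\ell$. ■

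We now determine when nothing at all has to be checked about the functions $h_t$. A *description* of $\mathcal F$ in $C$ is a family of finite convex functions $(h_t)_{t\in T}$ with $\mathcal F=\{x\in C:h_t(x)\le0,\ t\in T\}$.

**Theorem 3.3** *Let $\mathcal F\subset C$ be closed convex sets and $\bar x\in\mathcal F$. Let $g_1,\dots,g_m:\mathbb R^n\to\mathbb R$ be concave and positive on $\mathcal F$. The following statements are equivalent.*

*a) (DQC) holds for every description of $\mathcal F$ in $C$.*

*b) (DQC) holds for every description by a single convex $C^\infty$ function.*

*c) (DQC) holds for every description by countably many affine functions.*

*d) For every $d\in D(\mathcal F)$ with $C\not\subset\operatorname{cl}(\mathcal F+\mathbb Rd)$,*
$$\sup_{s\ge0}g_i(\bar x+sd)=+\infty,\qquad i=1,\dots,m.$$

**Proof** Clearly a) implies b) and c).

Assume d), and take any description. Let $u\in\mathcal P+\mathcal A_i$, so that $u\ge g_i>0$ on $\mathcal F$. If $u\in\operatorname{ri}\mathcal P$, then $u\in\mathcal K$ by Lemma 2.3 ii). Otherwise, Lemma 2.3 iii) gives $d\in D(\mathcal F)$ with $\langle\nabla u,d\rangle=0$. Then $g_i(\bar x+sd)\le u(\bar x)$ for $s\ge0$, so d) forces $C\subset\operatorname{cl}(\mathcal F+\mathbb Rd)$. Since $u$ is nonnegative on the latter set, $u\in\operatorname{epi}\delta_C^*\subset\mathcal K$. This proves a).

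Now assume that d) fails. Then there are $d\in D(\mathcal F)$, a point $y\in C\setminus\operatorname{cl}(\mathcal F+\mathbb Rd)$, an index $j$ and a number $\Gamma$ such that $g_j\le\Gamma$ on the ray $\bar x+\mathbb R_+d$. Lemma 2.1, applied to $\Gamma-g_j$ on this ray, gives $b\in\mathcal A_j$ with $b\le\Gamma$ on the ray. As $b$ is also positive there, $\langle\nabla b,d\rangle=0$.

By separation, there is an affine $\ell$ with $\ell\ge0$ on $\mathcal F+\mathbb Rd$ and $\ell(y)<0$. Then $\ell\in\mathcal P$ and $\langle\nabla\ell,d\rangle=0$. After multiplying $\ell$ by a large number, we may assume that $u:=\ell+b\in\mathcal P+\mathcal A_j$ satisfies $u(y)<0$.

Take either description from Lemma 2.4. Since $d\in\operatorname{rec}\mathcal F\subset\operatorname{rec}C$, the points $y+sd$, $s\ge0$, lie in $C$. For every $\lambda\in\mathbb R_+^{(T)}$,
$$\limsup_{s\to+\infty}\Big(u+\sum_t\lambda_th_t\Big)(y+sd)\le u(y)<0.$$
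By Lemma 2.3 i), $u\notin\mathcal K$. So both b) and c) fail. ■

We call d) the *growth condition*. By Theorems 3.1–3.3, it holds exactly when $(S_\epsilon)$ characterizes $\epsilon$-efficiency for all descriptions, all numerators and all admissible noncritical tolerances.

**Remark 3.2** If $g_i\equiv1$, $C=\mathbb R^n$ and $\mathcal F$ contains no line, the growth condition says that $\mathcal F$ has no boundary ray or asymptote in the sense of Gale and Klee (1959). This special case is of the type obtained by Ernst and Volle (2013), and we do not claim it as new. Theorem 3.3 shows that such rays and asymptotes are harmless precisely when the denominators are unbounded in their directions.

**Corollary 3.1** *In each of the following cases, (DQC) holds for every description of $\mathcal F$ in $C$, so Theorem 3.1 applies without a constraint qualification.*

*i) $\mathcal F$ is bounded or, more generally, $\operatorname{rec}\mathcal F$ is a subspace.*

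*ii) Each $g_i$ is unbounded above on every ray $\bar x+\mathbb R_+d$ with $d\in D(\mathcal F)$.*

*iii) For each $i$, $g_i=g_i^0+a_i$, where $g_i^0$ is finite, concave and positive on $\mathcal F$, and $a_i$ lies in the relative interior of*
$$G_i=\{a\in\mathrm{Aff}:\ g_i^0+a>0\text{ on }\mathcal F\}.$$
*This covers almost every $a_i\in G_i$, with respect to Lebesgue measure on the affine hull of $G_i$.*

**Proof** In case i), $D(\mathcal F)$ is empty. In case ii), the growth condition is immediate.

For iii), fix $p\in\operatorname{ri}\mathcal P$. The set $G_i$ is convex and contains $a_i+p$. By (R2), $a_i-sp\in G_i$ for some $s>0$. Thus $g_i>sp$ on $\mathcal F$, and Lemma 2.3 iii) reduces this case to ii). The last assertion holds because the relative boundary of a convex set is null in its affine hull. ■

In the first example Theorem 3.1 applies, although (CQC) fails at every admissible tolerance.

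**Example 3.1** Let $C=\mathbb R^2$ and $h_t(x)=tx_2-t^2x_1$ for $t\in[-2,2]$. Then $\mathcal F=\mathbb R_+\times\{0\}$. Writing affine functions as $a_0+a_1x_1+a_2x_2$, we have
$$\mathcal P=\{a_0\ge0,\ a_1\ge0\},\qquad\mathcal K=\{a_0\ge0,\ a_1>0\}\cup\{a_0\ge0,\ a_1=a_2=0\}.$$
Take $\bar x=0$ and
$$f_1=2+x_1+x_2,\qquad f_2=1+2x_1+x_2,\qquad g_1=g_2=1+x_1.$$
Condition (DQC) holds by Corollary 3.1 ii), and the admissible tolerances form the box $[0,2]\times[0,1]$.

Put $\varphi_i=f_i-\nu_ig_i$, so that $\mathcal M(\epsilon)=\mathcal K-\operatorname{co}\{\varphi_1,\varphi_2\}$. Choose $j$ so that $\varphi_j$ has the largest coefficient of $x_1$. Since $x_2\in\mathcal P$, we have $x_2-\varphi_j\in\operatorname{cl}\mathcal M(\epsilon)$. For every $\varphi\in\operatorname{co}\{\varphi_1,\varphi_2\}$, the function $x_2-\varphi_j+\varphi$ has $a_1\le0$ and $a_2=1$, so it is not in $\mathcal K$. Hence $\mathcal M(\epsilon)$ is not closed.

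Let $\epsilon\ne0$ be admissible, and put $\sigma=(\epsilon_1+\epsilon_2)/2$. Since $r_1+r_2=3$ on $\mathcal F$, we have $\Theta(\epsilon)\ge\sigma>0$. Take $\rho=(1/2,1/2)$ and the single nonzero multiplier $\lambda_t=1/\sigma$ at $t=-\sigma$. Then $L\equiv\sigma$, so both $(S_\epsilon)$ and $(S_\epsilon^<)$ are solvable.

The second example shows that the rate of growth plays no role.

**Example 3.2** Keep these constraints and $\bar x=0$. Let $m=1$ and $g(x)=\zeta(x_1)$, where $\zeta:\mathbb R\to\mathbb R$ is concave and positive on $\mathbb R_+$.

If $\zeta$ is unbounded on $\mathbb R_+$, then (DQC) holds. An instance is $\zeta(s)=1+\log(1+s)$ for $s\ge0$, with $\zeta(s)=1+s$ for $s<0$.

If instead $\zeta\le\Gamma$, take $f=\Gamma+x_2$. Then $r\ge1$ on $\mathcal F$, so $\bar x$ is $\epsilon$-efficient whenever $0\le\nu\le1$. However, for every $\nu\ge0$ and every $\lambda$, we have $L(s,-2\Gamma)\le-\Gamma$ for large $s$. So $(S_\epsilon)$ is unsolvable at every admissible tolerance.

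**Remark 3.3**

i) Under (DQC), critical tolerances cannot be included in Theorem 3.1 i) when $\mathcal K$ is not closed. Indeed, take $\ell\in\mathcal P\setminus\mathcal K$, all $f_i=\ell$, and $\epsilon=r(\bar x)$. Then $\nu=0$, so $\bar x$ is $\epsilon$-efficient. By Proposition 3.1 c), a solution of $(S_\epsilon)$ would give $\ell\in\mathcal K$.

ii) The additional hypothesis in Theorem 3.1 ii) cannot be omitted. Take $C=\{x\in\mathbb R^2_+:x_1x_2\ge1\}$, $h_t\equiv0$, $m=1$ and $f=g=x_2$. Then $\mathcal K$ is closed and $\Theta(\epsilon)=\epsilon$, but $L=\epsilon x_2$ has infimum zero on $C$.

Although one system does not settle the critical case, the systems at larger tolerances do, under the hypotheses below. In contrast with sequential rules, the inclusion (2) holds exactly in each of them.

**Corollary 3.2** *Assume (DQC), and let $\epsilon$ be any admissible tolerance, critical or not.*

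*i) The point $\bar x$ is weakly $\epsilon$-efficient if and only if $(S_{\epsilon+se})$ is solvable for every $s>0$ such that $\epsilon+se$ is admissible.*

*ii) Suppose that $\inf_{\mathcal F}g_i>0$ for all $i$ and that $U=r(\mathcal F)+\mathbb R^m_+$ is closed. Then $\bar x$ is $\epsilon$-efficient if and only if $(S^<_{\epsilon'})$ is solvable for every admissible $\epsilon'\ge\epsilon$ with $\epsilon'\ne\epsilon$.*

*If $\mathcal F$ is bounded, then (DQC) and the hypotheses of ii) hold automatically.*

**Proof** i) If $\Theta(\epsilon)\ge0$, then $\Theta(\epsilon+se)>0$, and Theorem 3.1 applies. For the converse, if some $\nu_i$ is zero, then $\Theta(\epsilon)\ge0$ because $r_i\ge0$ on $\mathcal F$. Otherwise $\epsilon+se$ is admissible for small $s>0$, and Proposition 3.1 gives $\Theta(\epsilon)+s\ge0$. Let $s\to0$.

ii) Let $\bar x$ be $\epsilon$-efficient, let $\epsilon'$ be as stated, and put $\nu'=r(\bar x)-\epsilon'$. Then $\nu'\notin U$. As $U$ is closed, $\nu'+se\notin U$ for some $s>0$. Hence $\Theta(\epsilon')\ge s$, and Theorem 3.1 ii) applies.

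Conversely, suppose that $x\in\mathcal F$ satisfies $r(x)\le\nu$ and $r(x)\ne\nu$. Then $\epsilon'=r(\bar x)-r(x)$ is admissible, $\epsilon'\ge\epsilon$ and $\epsilon'\ne\epsilon$. By Proposition 3.1, $(S^<_{\epsilon'})$ has no solution.

The last assertion follows from Corollary 3.1 i), the compactness of $\mathcal F$ and the continuity of the data. ■

## 4. Application

We finish with cone constraints. Let $Y$ be a real locally convex Hausdorff space, $K\subset Y$ a closed convex cone, and $K^*$ its positive dual cone. Let $h:\mathbb R^n\to Y$ be everywhere defined and $K$-convex, so that $\lambda h=\langle\lambda,h(\cdot)\rangle$ is finite and convex for each $\lambda\in K^*$. Consider
$$(Q)\qquad\inf\{r(x):\ x\in C,\ h(x)\in-K\}.$$
Denote its feasible set by $\mathcal F$, and keep the assumptions of Section 3 on $C$, $f_i$ and $g_i$. Put
$$\mathcal K_Q=\bigcup_{\lambda\in K^*}\operatorname{epi}(\lambda h)^*+\operatorname{epi}\delta_C^*.$$

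**Theorem 4.1** *Fix $\bar x\in\mathcal F$. The following statements are equivalent.*

*a) $\operatorname{cl}\mathcal K_Q+\operatorname{epi}(-g_i)^*\subset\mathcal K_Q$ for $i=1,\dots,m$.*

*b) For all finite convex numerators that are nonnegative on $\mathcal F$, and every admissible noncritical $\epsilon$, the point $\bar x$ is $\epsilon$-efficient for $(Q)$ if and only if (1)–(3) can be satisfied with $\sum_t\lambda_th_t$ replaced by $\lambda h$ for some $\lambda\in K^*$.*

*Both statements hold, with no further assumption on $h$ or $K$, if the growth condition is satisfied.*

**Proof** Take $T=K^*$ and $h_\lambda=\lambda h$. By the bipolar theorem, this is a description of $\mathcal F$ in $C$. A finite nonnegative combination of these functions is again of the form $\lambda h$ with $\lambda\in K^*$. So Lemmas 2.1 and 2.3 i) give $\mathcal K=\mathcal K_Q$. The equivalence follows from Theorems 3.1 and 3.2, and the last assertion from Theorem 3.3. ■

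**Example 4.1** We use the constraint of a classical semidefinite program with a duality gap (Vandenberghe and Boyd, 1996). Let $C=\mathbb R^2$, let $K$ be the cone of positive semidefinite $3\times3$ matrices, and let
$$h(x)=-\begin{pmatrix}0&x_1&0\\x_1&x_2&0\\0&0&1+x_1\end{pmatrix}.$$
Then $\mathcal F=\{0\}\times\mathbb R_+$. Take $m=1$ and $\bar x=0$. The two objectives
$$\frac{2+x_1}{1}\qquad\text{and}\qquad\frac{2+x_1+2x_2}{1+x_2}$$
both equal $2$ on $\mathcal F$. For either one, every $\epsilon\in(0,2]$ is admissible and noncritical, and $\bar x$ is $\epsilon$-efficient.

For the first objective, a positive semidefinite multiplier $\Lambda$ gives
$$L=\epsilon+x_1-2\Lambda_{12}x_1-\Lambda_{22}x_2-\Lambda_{33}(1+x_1).$$
Nonnegativity of $L$ forces $\Lambda_{22}=0$, hence $\Lambda_{12}=0$, $\Lambda_{33}=1$ and $\epsilon\ge1$. So there are no multipliers for $0<\epsilon<1$.

The second objective satisfies the growth condition. Take $\Lambda_{11}=1/(4\epsilon)$, $\Lambda_{12}=\Lambda_{21}=1/2$, $\Lambda_{22}=\epsilon$, and all other entries zero. This matrix is positive semidefinite and gives $L\equiv\epsilon$. Multipliers therefore exist for every $\epsilon\in(0,2]$, although neither the constraint nor the objective values on $\mathcal F$ have changed.
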